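# Universally Optimal Count Release under General Privacy, Losses, and Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A private mechanism is universally optimal if every user can post-process its output and do as well as with a private mechanism designed for that user. Ghosh, Roughgarden, and Sundararajan proved that geometric noise has this property for a count. Their theorem assumes pure differential privacy, a monotone loss, and a prior on the count alone. They asked whether it extends to approximate differential privacy, and whether simultaneous approximation is possible for priors over databases.

We answer both questions and also remove the assumption on the loss. Among pairwise privacy definitions, universally optimal count mechanisms exist exactly for $f$-differential privacy, which includes $(\epsilon,\delta)$-privacy and Gaussian privacy. Under pure privacy, geometric noise is within a factor $2$ of optimal for every nonnegative loss. For each $\epsilon>0$, no smaller factor is achievable for all database sizes. With priors over $n$-bit databases, the best factor is $\Theta_\epsilon\big(n^{-1/2}\{2/(1+e^{-\epsilon})\}^n\big)$, and randomized response attains this order.

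## 1 Introduction

Differential privacy limits how much one record can change the distribution of a published statistic (Dwork et al., 2006). The statistic is usually read by many users, who have different prior information and face different decisions. A separate release for each user would weaken the privacy guarantee. It is therefore useful to know when one release can serve everyone.

Ghosh et al. (2012) give a strong positive answer for a count. The curator adds two-sided geometric noise, and each user applies a Bayes rule to the result. Every user then obtains the smallest expected loss that any private release of the count could provide. This property is called *universal optimality*.

The theorem has three restrictions. Privacy must be pure. The loss must grow with the distance between the reported and true counts. The user's prior must concern the count rather than the individual records. Ghosh et al. ask whether a similar theorem holds for other privacy definitions, in particular the additive relaxation now called $(\epsilon,\delta)$-privacy. They also show that exact optimality fails for priors over databases, and they ask whether an approximate version survives.

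We determine what happens when each restriction is removed. Call a mechanism **$\kappa$-universal** if every user's expected loss is at most $\kappa$ times that user's optimum under the same privacy constraint. The case $\kappa=1$ is universal optimality. Table 1 lists the best factors.

### Our Contributions

- **General privacy definitions.** For every $f$-privacy constraint, canonical noise is universally optimal for a count. Thus Tulap noise is universally optimal under $(\epsilon,\delta)$-privacy, and Gaussian noise is universally optimal under Gaussian privacy. Conversely, a pairwise privacy definition that admits such mechanisms must be $f$-privacy for some $f$. This excludes Rényi and zero-concentrated privacy.

- **Arbitrary losses.** Under pure privacy, geometric noise is $2$-universal for all nonnegative losses on all finite action sets. The factor depends on neither $\epsilon$ nor the database size. A lower bound for all count mechanisms shows that $2$ is sharp for each fixed $\epsilon$ as the database grows.

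- **Priors over databases.** No constant factor is possible when users have priors over the records. We find both the exponential rate and the polynomial correction of the best factor. The lower bound needs only two-point priors and the binary loss for the count.

**Table 1. Best universal factors.** Here $\alpha=e^{-\epsilon}$, and asymptotics are for fixed $\epsilon$ as $n\to\infty$.

| Privacy | Loss | Prior | Best factor | Mechanism |
|---|---|---|---|---|
| any $f$ | monotone | on the count | $1$ | canonical noise |
| pure | arbitrary | on the count | $2-o(1)$ | geometric noise |
| pure | monotone or arbitrary | on the database | $\Theta_\epsilon\big(n^{-1/2}\{2/(1+\alpha)\}^n\big)$ | randomized response |

**Related work.** The nearest results concern exact optimality under pure privacy. Gupte and Sundararajan (2010) extend the theorem of Ghosh et al. to minimax users. Brenner and Nissim (2014) rule out exact universality for sums, histograms, and several counts. They propose approximate universality as a direction for further work. Fernandes et al. (2021, 2023) study universality under metric privacy, including its dependence on the class of losses. We keep a single count and obtain sharp approximation factors where exact universality fails.

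Other papers optimize noise for a specified criterion (Geng and Viswanath, 2016; Geng et al., 2020). Recent work on counts treats consistent release (Rassouli and Varasteh, 2026) and preservation of a target distribution (Kohli and Laskowski, 2026). Our mechanism must instead be chosen before the criterion is known.

Awan and Slavković (2018) introduce Tulap noise, and Awan and Vadhan (2023) introduce canonical noise for general $f$. Both papers derive most powerful private tests for binary data. The single-threshold comparison in Theorem 1 is essentially theirs. We combine the thresholds into one decision rule by the method of Karlin and Rubin (1956) and Lehmann (1988). This method needs ordered actions, so the results for arbitrary losses require different arguments.

Section 2 defines the problem and characterizes exact universality. Section 3 treats arbitrary losses, and Section 4 treats priors over databases. Section 5 concludes. All theorem proofs are in Appendix A.

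## 2 Problem Setup and Exact Characterization

Let $x\in\{0,1\}^n$ be a database, where $n\ge1$. Its count $\theta=|x|$ lies in $\Theta:=\{0,\dots,n\}$. A *count mechanism* is a family $M=(M_\theta)_{\theta\in\Theta}$ of distributions on a standard Borel space. Such mechanisms are also called oblivious. The privacy constraint applies to each pair $(M_\theta,M_{\theta+1})$.

A *user* $u$ has a prior $\pi$ on $\Theta$, a finite action set $\mathcal A$, and a loss $\ell:\Theta\times\mathcal A\to[0,\infty)$. The user applies a possibly randomized *remap* $T$ from outputs to actions. Define

$$
R(M,u):=\min_T\sum_{\theta}\pi(\theta)\,\mathbb E_{Y\sim M_\theta}\,\ell(\theta,T(Y)),
\qquad
\mathrm{OPT}(u):=\inf_{M\text{ private}}R(M,u).
$$

**Definition 1 (Universality).** A private mechanism $M$ is $\kappa$-universal for a class of users if $R(M,u)\le\kappa\,\mathrm{OPT}(u)$ for every user in the class.

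Post-processing preserves privacy. It is therefore enough to compare $M$ with private mechanisms that output an action directly. We call these *competitors*.

**Definition 2 (Monotone user).** A user is monotone if $\Theta\subseteq\mathcal A\subseteq[0,n]$ and, for every $\theta$, the function $\ell(\theta,\cdot)$ is nonincreasing on $\mathcal A\cap[0,\theta]$ and nondecreasing on $\mathcal A\cap[\theta,n]$.

This class contains the users of Ghosh et al. (2012). It also allows asymmetric losses and noninteger estimates.

### 2.1 Privacy and Canonical Noise

For distributions $P$ and $P'$, let $\tau(P,P')(t)$ be the smallest type II error of a test of $P$ against $P'$ with type I error at most $t$. This *trade-off function* is convex, continuous, and nonincreasing. It is symmetric if it equals $\tau(P',P)$, and nontrivial if it differs from $t\mapsto1-t$.

Given a symmetric trade-off function $f$, a mechanism is *$f$-private* if the trade-off function of each neighboring pair is at least $f$ (Dong et al., 2022). The choice

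$$
f(t)=\max\{0,\ 1-\delta-e^\epsilon t,\ e^{-\epsilon}(1-\delta-t)\}
$$

gives $(\epsilon,\delta)$-privacy. Pure $\epsilon$-privacy is the case $\delta=0$. The choice $f=\tau(N(0,1),N(\mu,1))$ gives $\mu$-Gaussian privacy.

For $\epsilon>0$, write $\alpha=e^{-\epsilon}$. Geometric noise $G$ satisfies

$$
\mathbb P(G=j)=\frac{1-\alpha}{1+\alpha}\,\alpha^{|j|}\quad(j\in\mathbb Z),
\qquad
\mathbb P(G\ge j)=\frac{\alpha^j}{1+\alpha}\quad(j\ge0).
\tag{1}
$$

Adding $G$ to an integer statistic of sensitivity one is $\epsilon$-private. For general $f$, we use the following published result.

**Lemma 1 (Awan and Vadhan, 2023, Definition 3.1, Lemma 3.6, and Theorem 3.9).** *Every symmetric nontrivial trade-off function $f$ has a canonical noise distribution. If $N$ has such a distribution, then its distribution function $F$ is continuous, the mechanism $\theta+N$ is $f$-private, and*

$$
F(z-1)=f(1-F(z))\qquad\text{whenever }F(z)<1.
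\tag{2}
$$

The same paper identifies two examples. Under $\mu$-Gaussian privacy, $N(0,\mu^{-2})$ is canonical. Under $(\epsilon,\delta)$-privacy, Tulap noise is canonical. It is the sum of $G$ and an independent uniform variable on $[-1/2,1/2]$, conditioned on its central interval of probability $(1-\alpha)/(1-\alpha+2\delta\alpha)$.

### 2.2 Universal Optimality of Canonical Noise

**Theorem 1 (Exact universality).** *Let $f$ be symmetric and nontrivial, and let $N$ be canonical noise for $f$. Let $\mathcal A$ be finite with $\Theta\subseteq\mathcal A\subseteq[0,n]$. For every $f$-private competitor $P$ on $\mathcal A$, there is a nondecreasing map $T:\mathbb R\to\mathcal A$ such that*

$$
\mathbb E\,\ell(\theta,T(\theta+N))\le\sum_{a\in\mathcal A}P_\theta(a)\,\ell(\theta,a)
$$

*for every $\theta\in\Theta$ and every monotone loss $\ell$. In particular, $\theta+N$ is $1$-universal for monotone users.*

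The comparison holds at each count separately, so it also covers minimax users.

**Remark 1 (Exchangeable priors).** Suppose that a competitor $(P_x)$ sees the whole database. Let $\bar P_\theta$ be the average of $P_{\sigma(1^\theta0^{n-\theta})}$ over all permutations $\sigma$ of the records. Convexity of $f$ shows that $\bar P$ is $f$-private. Under an exchangeable prior on databases, $P$ and $\bar P$ have the same expected loss. Hence canonical noise is optimal for these priors among all private mechanisms.

### 2.3 Characterization of the Privacy Definitions

A *pairwise privacy definition* is a nonempty class $\mathcal D$ of pairs of distributions, each pair on a common standard Borel space. We require it to be closed under swapping the two distributions and under randomized post-processing. A count mechanism is $\mathcal D$-private if every neighboring pair belongs to $\mathcal D$.

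**Theorem 2 (Characterization).** *For a pairwise privacy definition $\mathcal D$, the following are equivalent.*

1. *For every $n$, some count mechanism is $1$-universal for monotone users.*
2. *Such a mechanism exists for $n=1$.*
3. *$\mathcal D$ is $f$-privacy for some symmetric trade-off function $f$.*

Two common definitions bound the Rényi divergence $D_\lambda$ in both directions. Rényi privacy requires $D_\lambda\le\gamma$ at one order $1<\lambda<\infty$ (Mironov, 2017). Zero-concentrated privacy requires $D_\lambda\le\rho\lambda$ at all orders $\lambda>1$ (Bun and Steinke, 2016). Balle et al. (2020) show that binary tests do not determine Rényi divergence. The next result gives the corresponding failure of universality at every positive privacy level.

**Corollary 1.** *Under Rényi privacy with $\gamma>0$, or zero-concentrated privacy with $\rho>0$, no mechanism is $1$-universal for monotone users when $n=1$.*

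## 3 Extension to Arbitrary Losses

Many decisions are not monotone. A user may ask whether the count lies in a normal range, choose among intervals of different lengths, or pay a fee to abstain. Exact universality can fail for nonmonotone losses (Ghosh et al., 2012). Under pure privacy, the cost of this failure is a factor $2$.

**Theorem 3 (Sharp factor for arbitrary losses).** *Fix $\epsilon>0$ and consider $\epsilon$-private count mechanisms.*

1. *The mechanism $\theta+G$ is $2$-universal for all users. Moreover, for every competitor $P$ on a finite set $\mathcal A$, there is a randomized remap $T$ such that*
$$
\mathbb P\{T(\theta+G)=a\}\le2P_\theta(a)\qquad\text{for all }\theta\in\Theta,\ a\in\mathcal A.
\tag{3}
$$
2. *If any count mechanism is $\kappa$-universal for all users, then for every integer $1\le m\le n/2$,*
$$
\kappa\ge\frac{2}{1+2\alpha^m}\left(1-\frac{2m}{n+1}\right).
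$$

Taking $m=\lceil\epsilon^{-1}\log n\rceil$ gives $\kappa\ge2-O_\epsilon(n^{-1}\log n)$. Inequality (3) does not involve a loss. It says that geometric noise can imitate any private count mechanism while at most doubling the probability of each outcome.

The upper bound rests on a property of the matrix $\Gamma=(\alpha^{|\theta-y|})_{\theta,y\in\Theta}$. Let

$$
\mathcal C:=\{\Gamma w:\ w\in[0,\infty)^\Theta\}.
$$

This cone contains the probability of each action, viewed as a function of $\theta$, under any remap of the geometric mechanism.

**Lemma 2 (Geometric envelope).** *The cone $\mathcal C$ is closed under finite pointwise minima. Suppose that $\varphi:\Theta\to[0,\infty)$ satisfies $\varphi(\theta)\le\alpha^{-|\theta-z|}\varphi(z)$ for all $\theta,z$. Then some $\chi\in\mathcal C$ satisfies $\varphi\le\chi\le2\varphi$.*

The second statement handles one action at a time. The resulting envelopes need not sum to one, so they do not directly define a mechanism. The first statement resolves this difficulty by placing the user's Bayes risk function in the same cone.

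Theorems 1 and 3 cannot be merged into an absolute constant that covers all $f$ and all losses.

**Proposition 1.** *Let $L\ge2$ be an integer, $\delta=1/L$, and $n\ge2L-1$. Under $(0,\delta)$-privacy, a count mechanism that is $\kappa$-universal for all users has $\kappa\ge1/\delta$.*

## 4 Extension to Priors over Databases

We now allow mechanisms $(M_x)_{x\in\{0,1\}^n}$ that see every record. Databases are neighbors when they differ in one bit. A *database user* has a prior on $\{0,1\}^n$, a finite action set, and a nonnegative loss $\ell(x,a)$. Risk, optimal risk, and universality are defined as before, now over all $\epsilon$-private database mechanisms.

Randomized response flips each bit independently with probability $\alpha/(1+\alpha)$ (Warner, 1965). Write

$$
B_n:=\frac1{\sqrt n}\left(\frac2{1+\alpha}\right)^n.
$$

**Theorem 4 (Sharp order for database priors).** *Fix $\epsilon>0$ and $n\ge1$.*

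1. *Randomized response is $(1-\alpha)^{-2}B_n$-universal for all database users.*
2. *Suppose that a mechanism is $\kappa$-universal for the users whose prior is uniform on two databases and whose loss is $\mathbf 1\{a\ne|x|\}$, $a\in\Theta$. Then $\kappa\ge\alpha B_n/8$.*

Thus the best factor has the same order for users who want only the count and for users with arbitrary losses. The hard users have exponentially small optimal risk. The theorem concerns relative error and does not assert a large additive gap.

## 5 Conclusion

The three restrictions in the classical theorem have different effects. Pure privacy can be replaced by any $f$-privacy constraint at no cost, and by no other pairwise definition. Under pure privacy, removing monotonicity costs a factor that tends to $2$. Allowing priors over databases costs an exponential factor, which we determine up to constants depending on $\epsilon$.

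We have not determined the best factor for arbitrary losses under general $f$. Proposition 1 shows that it must depend on $f$. The leading constant in Theorem 4 also remains open.

## A Proofs of the Main Results

Multiplying a prior by a positive constant scales both $R$ and $\mathrm{OPT}$. We therefore use unnormalized prior weights when convenient.

For a mechanism $M$, let $\varphi_y(\theta)$ be the density of $M_\theta$ at $y$ with respect to $\sum_\theta M_\theta$. All integrals over $y$ use this measure. Minimizing separately at each output gives

$$
R(M,u)=\int\min_{a}\sum_\theta\pi(\theta)\,\ell(\theta,a)\,\varphi_y(\theta).
\tag{4}
$$

Under pure privacy, for almost every $y$,

$$
\varphi_y(\theta')\ge\alpha^{|\theta-\theta'|}\varphi_y(\theta)\qquad\text{for all }\theta,\theta'.
\tag{5}
$$

The same statements hold for database mechanisms, with Hamming distance $d$ in the exponent.

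### Proof of Theorem 1

For each cut between consecutive actions, we choose a threshold on $\theta+N$ that errs no more often than the competitor at any count. These thresholds are ordered, so they define one remap.

*Iterating the privacy constraint.* Let $g(v)=f(1-v)$. This function is continuous and nondecreasing. For any set $E$ of actions, apply $f$-privacy to the test that rejects outside $E$. This gives $P_{\theta+1}(E)\ge g(P_\theta(E))$. Writing $g^k$ for the $k$-fold composition, we obtain

$$
P_{\theta+k}(E)\ge g^k(P_\theta(E)).
\tag{6}
$$

Set $F(-\infty)=0$ and $F(\infty)=1$, and define $Q(v)=\min\{z\in[-\infty,\infty]:F(z)\ge v\}$. Continuity gives $F(Q(v))=v$. It also extends (2) to every $z\le Q(1)$, including infinite values. Hence

$$
F(Q(v)-k)=g^k(v),\qquad v\in[0,1],\quad k=0,1,2,\dots
\tag{7}
$$

*Choosing the thresholds.* List the actions as $0=a_0<\dots<a_J=n$. Put $C_\theta(j)=P_\theta(\{a_0,\dots,a_j\})$. Let $z_J=\infty$ and

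$$
z_j:=\max_{\theta\in\Theta:\ \theta\le a_j}\{\theta+Q(C_\theta(j))\},\qquad j<J.
$$

As $j$ increases, no term decreases and the index set can only grow. Thus $z_0\le\dots\le z_J$. Let $T(z)=a_j$ for the smallest $j$ with $z\le z_j$. Then $T$ is nondecreasing, and

$$
\widetilde C_\theta(j):=\mathbb P\{T(\theta+N)\le a_j\}=F(z_j-\theta).
$$

*Comparing the two sides of a cut.* Fix $j<J$. If $\theta\le a_j$, the definition of $z_j$ gives $\widetilde C_\theta(j)\ge C_\theta(j)$. If $\theta>a_j$, let $\theta'\le a_j$ attain the maximum in $z_j$. By (7) and (6),

$$
\widetilde C_\theta(j)=g^{\theta-\theta'}(C_{\theta'}(j))\le C_\theta(j).
$$

*Comparing losses.* Any random action $A$ satisfies

$$
\mathbb E\,\ell(\theta,A)=\ell(\theta,a_J)+\sum_{j<J}\{\ell(\theta,a_j)-\ell(\theta,a_{j+1})\}\,\mathbb P(A\le a_j).
$$

When $\theta\le a_j$, the coefficient in braces is nonpositive. When $\theta>a_j$, we have $\theta\ge a_{j+1}$ because $\theta\in\mathcal A$, so the coefficient is nonnegative. Replacing $C_\theta(j)$ by $\widetilde C_\theta(j)$ therefore increases no term. ∎

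### Proof of Theorem 2

Theorem 1 shows that statement 3 implies statement 1 when $f$ is nontrivial. When $f$ is trivial, all private mechanisms are independent of $\theta$, so each is universal. Statement 1 implies statement 2. For the remaining implication, we show that a universal pair of distributions generates all of $\mathcal D$.

Let $(M_0,M_1)$ be universal for $n=1$, and put $f=\tau(M_0,M_1)$. Take any $(P_0,P_1)\in\mathcal D$, with trade-off function $\tilde f$. The user with prior $(p,1-p)$ and loss $\mathbf 1\{a\ne\theta\}$ is monotone. Hence

$$
\min_t\{pt+(1-p)f(t)\}\le\min_t\{pt+(1-p)\tilde f(t)\},\qquad p\in[0,1].
$$

The set $\{(t,f(t)):t\in[0,1]\}+[0,\infty)^2$ is closed and convex. It is the intersection of its supporting half-planes, all of which have nonnegative inward normals. The displayed inequalities place the graph of $\tilde f$ in this set. Thus $\tilde f\ge f$.

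Blackwell's theorem states that $\tau(P_0,P_1)\ge\tau(M_0,M_1)$ if and only if one randomized map sends $M_0$ to $P_0$ and $M_1$ to $P_1$ (Dong et al., 2022, Theorem 2.10). Closure under post-processing therefore puts every pair with trade-off function at least $f$ in $\mathcal D$.

Finally, $(M_1,M_0)\in\mathcal D$, so one randomized map exchanges $M_0$ and $M_1$. Each ordering of the pair is then a post-processing of the other. Hence $f$ is symmetric. ∎

### Proof of Corollary 1

Suppose that $(M_0,M_1)$ is universal. By the preceding proof, every private pair is a post-processing of it. We show that this forces two different laws for its likelihood ratio $V=dM_1/dM_0$. The ratio exists because the Rényi divergence is finite.

After post-processing, the likelihood ratio becomes the conditional expectation of $V$ given the new output, computed under $M_0$. Suppose that the new pair meets the divergence bound with equality at some finite order $\lambda\ge1$. Then Jensen's inequality is an equality for $v^\lambda$, or for $v\log v$ when $\lambda=1$. Strict convexity implies that $V$ has the same law as the new likelihood ratio. Order one is allowed for zero-concentrated privacy because $D_1\le\inf_{\lambda>1}D_\lambda\le\rho$.

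The pair $N(0,1),N(\mu,1)$ has $D_\lambda=\lambda\mu^2/2$. A suitable $\mu>0$ makes either privacy bound tight. Thus $V$ has a continuous law.

One-bit randomized response can also make the bound tight. For Rényi privacy, its divergence varies continuously from $0$ to $\infty$ with its parameter $\epsilon$. For zero-concentrated privacy, the same holds for $\sup_{\lambda\ge1}D_\lambda/\lambda$. Indeed, $D_\lambda$ is jointly continuous in $(\lambda,\epsilon)$ and is at most $\epsilon$, so this supremum is continuous and is attained at a finite order. Thus $V$ takes only two values, a contradiction. ∎

### Proof of Lemma 2

We describe $\mathcal C$ by local inequalities, as Gupte and Sundararajan (2010) do for remaps of the geometric mechanism. Closure under minima is then the usual property of excessive functions (Dynkin and Yushkevich, 1969).

*Closure under minima.* Define

$$
(\mathcal Lh)(\theta)=
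\begin{cases}
h(0)-\alpha h(1),&\theta=0,\\
(1+\alpha^2)h(\theta)-\alpha h(\theta-1)-\alpha h(\theta+1),&0<\theta<n,\\
h(n)-\alpha h(n-1),&\theta=n.
\end{cases}
$$

Applying $\mathcal L$ to each column of $\Gamma$ gives $\mathcal L\Gamma=(1-\alpha^2)I$. Thus $h\in\mathcal C$ if and only if $\mathcal Lh\ge0$.

Let $h=\min(h_1,h_2)$ with $h_1,h_2\in\mathcal C$. At any $\theta$, choose $i$ with $h(\theta)=h_i(\theta)$. The off-diagonal entries of $\mathcal L$ are nonpositive, so $(\mathcal Lh)(\theta)\ge(\mathcal Lh_i)(\theta)\ge0$.

*The envelope.* The functions $\alpha^\theta$ and $\alpha^{-\theta}$ are positive multiples of the first and last columns of $\Gamma$. Therefore

$$
\chi(\theta):=\min_{z\in\Theta}\ \varphi(z)\,(\alpha^{\theta-z}+\alpha^{z-\theta})
$$

belongs to $\mathcal C$. Each term is at least $\varphi(z)\alpha^{-|\theta-z|}\ge\varphi(\theta)$. The term $z=\theta$ equals $2\varphi(\theta)$. ∎

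### Proof of Theorem 3

For the upper bound, we write the geometric risk as the total mass of a nonnegative vector. We then compare this vector with each action of the competitor. For the lower bound, one user forces the mechanism to locate the count. A family of periodic users then pays twice for that localization.

**Step 1: Represent the geometric risk.** Clip $\theta+G$ to $\Theta$. By (1), the output equals $y$ with probability $c_y\alpha^{|\theta-y|}$. Here $c_0=c_n=1/(1+\alpha)$, and $c_y=(1-\alpha)/(1+\alpha)$ otherwise. The probabilities sum to one, so $\Gamma c=\mathbf 1$.

Fix a user and put $\ell_a(\theta)=\pi(\theta)\ell(\theta,a)$. By Lemma 2,

$$
\min_a\Gamma\ell_a=\Gamma w\qquad\text{for some }w\ge0,
$$

where the minimum is pointwise. By (4) and the symmetry of $\Gamma$, the risk of the clipped mechanism is

$$
\langle c,\Gamma w\rangle=\langle\mathbf 1,w\rangle.
$$

**Step 2: Compare with a competitor.** Let $P$ be an $\epsilon$-private competitor, and put $p_a(\theta)=P_\theta(a)$. Lemma 2 gives $\nu_a\ge0$ with $p_a\le\Gamma\nu_a\le2p_a$. Since $\ell_a$, $\nu_a$, and $w$ are nonnegative,

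$$
2\langle\ell_a,p_a\rangle
\ge\langle\ell_a,\Gamma\nu_a\rangle
=\langle\Gamma\ell_a,\nu_a\rangle
\ge\langle\Gamma w,\nu_a\rangle
=\langle w,\Gamma\nu_a\rangle
\ge\langle w,p_a\rangle.
$$

Sum over $a$ and use $\sum_ap_a=\mathbf 1$. The left side becomes twice the competitor's expected loss. The right side becomes the risk in Step 1. This proves $2$-universality.

**Step 3: Obtain one remap for all losses.** The probability matrices induced by remaps of the clipped mechanism form a compact convex set $\mathcal S\subset\mathbb R^{\Theta\times\mathcal A}$. If (3) fails, $\mathcal S$ is disjoint from the closed convex set $\{X:X\le2P\}$. Strict separation gives a matrix $\ell$ with

$$
\min_{X\in\mathcal S}\langle\ell,X\rangle>\sup_{X\le2P}\langle\ell,X\rangle.
$$

The supremum is finite, so $\ell\ge0$ and the supremum equals $2\langle\ell,P\rangle$. This contradicts Step 2 for the user with unit weights and loss $\ell$. Part 1 follows.

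**Step 4: A universal mechanism locates the count.** Let $M$ be $\kappa$-universal for all users. Consider a user with unit weights whose actions are the windows of $2m$ consecutive integers that meet $\Theta$. The loss is one when the window misses $\theta$ and zero otherwise.

A competitor can draw $Z=\theta+G$ and report $\{Z-m+1,\dots,Z+m\}$. If this set misses $\Theta$, it reports any allowed window. By (1), its error probability is at most

$$
\mathbb P(G\ge m)+\mathbb P(G\le-m-1)=\alpha^m.
$$

Hence the Bayes remap $W(y)$ of $M$ satisfies

$$
\sum_{\theta\in\Theta}M_\theta\{y:\theta\notin W(y)\}\le\kappa(n+1)\alpha^m.
\tag{8}
$$

**Step 5: Define the periodic users.** For $s=0,\dots,2m-1$, user $u_s$ puts unit weight on each count $\theta\equiv s\pmod{2m}$. Such a count has label $0$ if $\theta\equiv s\pmod{4m}$ and label $1$ otherwise. The user guesses the label under binary loss.

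The distance $D_s(\theta)$ from $\theta$ to $s+4m\mathbb Z$ has sensitivity one. It equals $0$ at label $0$ and $2m$ at label $1$. A competitor can compare $D_s(\theta)+G$ with $m$ and break ties by a fair coin. At every weighted count, its error probability is

$$
\mathbb P(G>m)+\tfrac12\mathbb P(G=m)=\tfrac12\alpha^m.
$$

Each count is weighted by exactly one of these users. Therefore

$$
\sum_s\mathrm{OPT}(u_s)\le\tfrac12(n+1)\alpha^m.
\tag{9}
$$

**Step 6: Bound their risks from below.** Let $A_s^0(y)$ and $A_s^1(y)$ be the sums of $\varphi_y(\theta)$ over the two label classes of $u_s$. By (4), $R(M,u_s)=\int\min(A_s^0,A_s^1)$.

Suppose that $m\le z\le n-m$ and $z\equiv s+m\pmod{2m}$. Then $z-m$ and $z+m$ are weighted by $u_s$ and have opposite labels. By (5),

$$
\min\{A_s^0(y),A_s^1(y)\}\ge\alpha^m\varphi_y(z).
$$

Different points of $W(y)$ correspond to different values of $s$. Summing, integrating, and using (8) gives

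$$
\sum_sR(M,u_s)\ge\alpha^m\sum_{z=m}^{n-m}M_z\{y:z\in W(y)\}
\ge\alpha^m\{n+1-2m-\kappa(n+1)\alpha^m\}.
$$

Universality and (9) now imply

$$
\frac\kappa2\ge1-\frac{2m}{n+1}-\kappa\alpha^m.
$$

Rearranging proves part 2. ∎

### Proof of Proposition 1

One user forces the outputs to identify windows of exactly $L$ counts. A second user wants slightly shorter windows. Recall that $(0,\delta)$-privacy bounds the total variation distance between neighbors by $\delta$.

*The first user.* Give each count unit weight. The actions are the windows of $L$ consecutive integers that meet $\Theta$, and the loss indicates a miss. Reporting a uniformly random window containing $\theta$ is $(0,1/L)$-private and has zero loss. Thus a $\kappa$-universal mechanism $M$ also has zero risk. For almost every $y$, the set $S_y=\{\theta:\varphi_y(\theta)>0\}$ lies in a window of $L$ integers.

Put $\Delta_y(j)=(\varphi_y(j)-\varphi_y(j-1))_+$. Privacy gives $\int\Delta_y(j)\le1/L$. For $L\le\theta\le n$, at least one of $\varphi_y(\theta)$ and $\varphi_y(\theta-L)$ is zero. Therefore

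$$
\varphi_y(\theta)\le\sum_{j=\theta-L+1}^{\theta}\Delta_y(j).
$$

The left side integrates to one and the right side to at most one. Equality must hold almost everywhere.

Now suppose that $\varphi_y(L)>0$, and let $j=\min S_y$. Then $1\le j\le L$ and $\Delta_y(j)>0$. Equality at $\theta=j+L-1\le n$ gives $j+L-1\in S_y$. Hence no window of $L-1$ integers contains $S_y$.

*The second user.* Keep unit weights. This user can report a window of $L-1$ integers that meets $\Theta$ and pay $H$ for a miss. The user can also abstain and pay $\mathbf 1\{\theta=L\}$. A competitor gives probability $1/L$ to abstention and to each of the $L-1$ windows containing $\theta$. It is $(0,1/L)$-private and has risk $1/L$.

By (4), the risk of $M$ is

$$
\int\min\Big\{\varphi_y(L),\ H\min_W\sum_{\theta\notin W}\varphi_y(\theta)\Big\}.
$$

The inner minimum is positive almost everywhere on $\{\varphi_y(L)>0\}$. As $H\to\infty$, the risk increases to $\int\varphi_y(L)=1$. Thus $\kappa\ge L$. ∎

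### Proof of Theorem 4

For the upper bound, we run the competitor on the randomized database and reweight its actions so that the resulting sum telescopes. For the lower bound, isoperimetry shows that every mechanism confuses some database with its complement.

**Step 1: Construct the remap.** Let $p_a(x)$ be the probability that a competitor chooses $a$ on database $x$. Write $y^i$ for $y$ with bit $i$ flipped. Privacy gives

$$
0\le p_a(y)-\alpha p_a(y^i)\le(1-\alpha^2)p_a(y).
\tag{10}
$$

Define

$$
w_a(y):=\Big[\sum_{i=1}^n\{p_a(y)-\alpha p_a(y^i)\}-\frac n2(1-\alpha^2)p_a(y)\Big]_+.
$$

Dropping the positive part and summing over actions yields

$$
\sum_aw_a(y)\ge n(1-\alpha)-\frac n2(1-\alpha^2)=\frac n2(1-\alpha)^2.
\tag{11}
$$

On receiving $y$ from randomized response, the remap chooses $a$ with probability proportional to $w_a(y)$.

**Step 2: Telescope away from the true database.** Fix $x$ and $a$. Put $d_y=d(x,y)$ and $\psi(y)=\alpha^{d_y}p_a(y)$. Privacy gives $0\le\psi(y)\le p_a(x)$.

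Apply the upper bound in (10) to the $d_y$ coordinates where $y$ differs from $x$. The terms for the other coordinates are nonnegative, so

$$
\alpha^{d_y}w_a(y)\le\sum_{i:\,y_i=x_i}\{\psi(y)-\psi(y^i)\}+(d_y-n/2)_+\,\psi(y).
$$

We sum over $y$ as in the standard influence bound for monotone functions (O'Donnell, 2014, Chapter 2). In the first sum, $\psi(y)$ appears $n-d_y$ times with a plus sign and $d_y$ times with a minus sign. Also, $n-2d_y+(d_y-n/2)_+\le(n-2d_y)_+$. Hence

$$
\sum_y\alpha^{d_y}w_a(y)\le p_a(x)\sum_y(n-2d_y)_+\le p_a(x)\,2^n\frac{\sqrt n}{2}.
$$

The last inequality holds because, for uniform $y$, the variable $n-2d_y$ is symmetric with variance $n$.

Randomized response outputs $y$ with probability $\alpha^{d_y}/(1+\alpha)^n$. By (11), the remap therefore chooses $a$ with probability at most

$$
\frac{2}{n(1-\alpha)^2}\cdot\frac{2^n\sqrt n}{2(1+\alpha)^n}\,p_a(x)=\frac{B_n}{(1-\alpha)^2}\,p_a(x).
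$$

Multiplying by the weighted loss and summing proves part 1.

**Step 3: Bound the overlap at one output.** First let $n=2r+1$ be odd. Let $X$ be uniform on the cube, let $\bar X$ be its complement, and let $S\sim\mathrm{Bin}(n,1/2)$. We use the following case of the vertex-isoperimetric theorem of Harper (1966). If $A$ contains at least half of the cube, then

$$
\mathbb P\{d(X,A)\le j\}\ge\mathbb P(S\le r+j),\qquad j=0,1,2,\dots
\tag{12}
$$

Fix an output at which (5) holds, and write $\varphi(x)=\varphi_y(x)$. Let $t$ be a median of $\varphi(X)$. Both $U=\{\varphi\ge t\}$ and $V=\{\varphi\le t\}$ contain at least half of the cube. Put

$$
\Lambda:=\left(\frac{1+\alpha}{2\sqrt\alpha}\right)^n\ge1.
$$

By (5), $\varphi(x)\le t\alpha^{-d(x,V)}$. Applying (12) to $V$ gives

$$
\mathbb E\varphi(X)\le t\,\mathbb E\alpha^{-(S-r)_+}
\le t\,(1+\alpha^r\,\mathbb E\alpha^{-S})
=t\,(1+\alpha^{-1/2}\Lambda)
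\le2t\alpha^{-1/2}\Lambda.
$$

Next, $\varphi\ge\alpha t$ within distance one of $U$. By (12) and a union bound, both $X$ and $\bar X$ are within distance one of $U$ with probability at least

$$
2\,\mathbb P(S=r+1)=2\binom{2r+2}{r+1}4^{-(r+1)}\ge\frac1{\sqrt{r+1}}\ge\frac1{\sqrt n}.
$$

Combining the two bounds yields

$$
\mathbb E\min\{\varphi(X),\varphi(\bar X)\}\ge\frac{\alpha t}{\sqrt n}\ge\frac{\alpha^{3/2}}{2\Lambda\sqrt n}\,\mathbb E\varphi(X).
\tag{13}
$$

**Step 4: Choose the user.** Integrate (13) over outputs. Each density integrates to one, so some database $x$ satisfies

$$
\int\min\{\varphi_y(x),\varphi_y(\bar x)\}\ge\frac{\alpha^{3/2}}{2\Lambda\sqrt n}.
$$

Give unit weight to $x$ and $\bar x$, and use the binary loss for the count. The two counts differ because $n$ is odd. By (4), the integral above is the mechanism's risk for this user.

On database $x'$, a competitor can report $|x|$ when $d(x,x')+G\le r$ and $|\bar x|$ otherwise. By (1), its risk is $2\alpha^{r+1}/(1+\alpha)$. Therefore

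$$
\kappa\ge\frac{\alpha^{3/2}(1+\alpha)}{4\Lambda\sqrt n\,\alpha^{(n+1)/2}}=\frac{\alpha(1+\alpha)}4B_n.
$$

If $n$ is even, fix the last bit at zero and apply Steps 3 and 4 to the remaining bits. The competitor ignores the last bit, so it is private on the full cube. This gives

$$
\kappa\ge\frac{\alpha(1+\alpha)}4B_{n-1}\ge\frac{\alpha(1+\alpha)^2}{8}B_n.
$$

In both cases $\kappa\ge\alpha B_n/8$, which proves part 2. ∎
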